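# The Worst-Case Size of Admissibility Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metcalfe and Röthlisberger associate with every finite algebra a smallest set of algebras whose valid quasiequations are exactly its admissible ones. In the examples computed so far, these admissibility algebras are often far smaller than the free algebras they replace. We determine their worst-case size. Let $\alpha(N)$ be the largest cardinality of an admissibility algebra of an $N$-element algebra, over all finite languages. Then $\log_2\alpha(N)$ equals $N^{N-3/2}$ up to a polylogarithmic factor. The lower bound uses operations of arity $N-1$; a single binary operation already gives $2^{(1-o(1))N^{N-2}}$ elements. The upper bound improves on Birkhoff's bound $N^{N^N}$ and applies also to finite-valued logics.

## 1. Introduction

The validity of a quasiequation in a finite algebra $\mathbf A$ is checked in $\mathbf A$ itself. Checking its *admissibility*, that is, whether every unifier of the premises unifies the conclusion, generally requires larger algebras. Our aim is to determine how much larger they may have to be.

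If $\mathbf A$ has $N$ elements, then admissibility is validity in the free algebra on $N$ generators (see Rybakov [16]), which has at most $N^{N^N}$ elements by Birkhoff's theorem [1]. Metcalfe and Röthlisberger [14] showed that there is a unique smallest set of algebras serving the same purpose, and gave an algorithm to find it. The savings can be large. For $3$-element groupoids they obtain at most $9$ elements, while the free algebras used have up to $1296$. Using natural dualities, Cabrer, Freisberg, Metcalfe, and Priestley [2] replace a free involutive Stone algebra with $1\,483\,648$ elements by an algebra with $20$. For the Sugihara chain with $2k$ elements, Cabrer and Priestley [3] obtain $3\cdot2^k-4$ elements. Doubly exponential behaviour is known for another problem about finite algebras, variety membership [9], but we know of no published study of the worst case for admissibility algebras.

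Let $\alpha(N)$ be the largest size of such an algebra, as $\mathbf A$ ranges over all $N$-element algebras in all finite languages. We prove (Theorems 3.1 and 5.6) that for some constant $C$ and all large $N$,
$$\tfrac1{60}\,N^{N-3/2}\ \le\ \log_2\alpha(N)\ \le\ N^{N-3/2}(\ln N)^C .$$
The exponent can be read off from the lower bound. One element of $\mathbf A$ is reserved as an absorbing value, which leaves $N^{N-1}$ assignments to $N-1$ generators. Terms are then made to behave independently on assignments that take a fixed number of distinct values. This number has standard deviation of order $\sqrt N$, which accounts for the remaining factor. The assignments are taken from the *leagues* that Cameron, Gadouleau, Mitchell, and Peresse [4] used to construct many transformation semigroups. Most of our work goes into showing that no algebra does substantially better.

Section 2 collects the facts needed from [14], and Section 3 gives the lower bounds. Section 4 proves a combinatorial theorem on dense sets of maps, which Section 5 uses to obtain the upper bound. Section 6 transfers this bound to logics, and Section 7 lists what remains open.

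## 2. Preliminaries

All languages are finite. We write $\mathbf F_{\mathbf A}(\kappa)$ for the free algebra on $\kappa$ generators in the variety generated by $\mathbf A$. A quasiequation $\Sigma\Rightarrow\varphi\approx\psi$ is *$\mathbf A$-admissible* if every substitution that makes all equations of $\Sigma$ valid in $\mathbf A$ also makes $\varphi\approx\psi$ valid in $\mathbf A$. Finite multisets of integers are compared by listing them in decreasing order and comparing the lists lexicographically.

**Theorem 2.1** ([14, Sections 3–5]). *Let $\mathbf A$ be a finite algebra and $\mathcal Q$ the quasivariety generated by $\mathbf F_{\mathbf A}(\omega)$.*

*(a) Validity in a class $\mathcal K$ coincides with $\mathbf A$-admissibility iff $\mathcal K$ generates $\mathcal Q$.*

*(b) If a finite subalgebra $\mathbf B$ of $\mathbf F_{\mathbf A}(\omega)$ has $\mathbf A$ as a homomorphic image, then $\mathcal Q=\mathbb{ISP}(\mathbf B)$.*

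*(c) Among the finite sets of finite algebras generating $\mathcal Q$, there is one, unique up to isomorphism, whose multiset of cardinalities is least.*

Adapting the terminology of [3], we call the members of the set in (c) the *admissibility algebras* of $\mathbf A$. Their maximum size is the least $m$ such that $\mathbf A$-admissibility is validity in some set of algebras with at most $m$ elements each. In particular, it is at most $|B|$ for any $\mathbf B$ as in (b).

**Lemma 2.2.** *Suppose that an equation in $d$ variables fails in $\mathbf A$ at exactly one tuple $(p_1,\dots,p_d)$. Then there are an admissibility algebra $\mathbf C$, elements $c_1,\dots,c_d\in C$, and homomorphisms $\phi\colon\mathbf C\to\mathbf F_{\mathbf A}(\omega)$ and $\pi\colon\mathbf F_{\mathbf A}(\omega)\to\mathbf A$ with $\pi\phi(c_i)=p_i$ for all $i$.*

*Proof.* The equation fails in $\mathbf F_{\mathbf A}(\omega)$, and hence in some admissibility algebra $\mathbf C$ at a tuple $\bar c$. Since $\mathbf C\in\mathbb{ISP}(\mathbf F_{\mathbf A}(\omega))$ and $\mathbf F_{\mathbf A}(\omega)\in\mathbb{ISP}(\mathbf A)$, we can choose $\phi$ and $\pi$ so that it fails at $\pi\phi(\bar c)$. ∎

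## 3. Large Admissibility Algebras

Except in Proposition 3.2 and Example 3.3, we use the following notation from now on:
$$n=N-1,\qquad D=\{1,\dots,n\},\qquad A=D\cup\{0\}.$$
Tuples of length $n$ are viewed as maps $D\to A$. The *range* of such a map is $\operatorname{ran}y=y(D)\setminus\{0\}$, and its *rank* is $|\operatorname{ran}y|$.

**Theorem 3.1.** *For all sufficiently large $N$, some $N$-element algebra with finitely many operations of arity $N-1$ has an admissibility algebra with at least $2^{N^{N-3/2}/60}$ elements.*

*Proof.* As in [4, Section 4.1], consider the maps $y\colon D\to D\setminus\{1\}$ for which $1$ is the only preimage of $y(1)$. There are $(n-1)(n-2)^{n-1}$ of them. Given $y(1)$, the rank of a random such map is one plus a sum of $n-2$ negatively correlated indicators, so its variance is at most $n/4$. By Chebyshev's inequality, there is an $r$ such that the set $Y$ of these maps of rank $r$ satisfies
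$$|Y|\ \ge\ \frac34\cdot\frac{(n-1)(n-2)^{n-1}}{2\sqrt n+1}\ =\ \Big(\frac{3}{8e^3}+o(1)\Big)N^{N-3/2}.$$
Note that $3/(8e^3)>1/60$. If $x,y\in Y$, then $y\circ x$ omits the value $y(1)$, and so has rank less than $r$.

For each $Z\subseteq Y$, and also for $Z=Y\cup\{\mathrm{id}\}$, define an $n$-ary operation on $A$ by
$$f_Z(x)=\begin{cases}x(1)&\text{if }x\in Z,\text{ or if }x(D)\subseteq D\text{ and }x\text{ has rank less than }r,\\ 0&\text{otherwise.}\end{cases}$$
Let $\mathbf A$ be the resulting algebra. We claim that for each $y\in Y$,
$$\rho_y=\{(i,y(i)):i\in D\}\cup(\{0\}\times A)$$
is a subuniverse of $\mathbf A^2$. Suppose that $(x(i),z(i))\in\rho_y$ for all $i$. If $f_Z(x)=0$, there is nothing to check. Otherwise $x(D)\subseteq D$ and $z=y\circ x$. Then either $z$ has rank less than $r$, or $x=\mathrm{id}\in Z$ and $z=y\in Z$. In both cases $f_Z(z)=z(1)=y(f_Z(x))$, which proves the claim.

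The operations $f_Y$ and $f_{Y\cup\{\mathrm{id}\}}$ differ only at $\mathrm{id}$. Lemma 2.2 gives $\mathbf C,\bar c,\phi,\pi$ with $\pi\phi(c_i)=i$. For $y\in Y$, define $\pi_y\colon\mathbf F_{\mathbf A}(\omega)\to\mathbf A$ so that $(\pi(\xi),\pi_y(\xi))\in\rho_y$ for each free generator $\xi$. By the claim, this holds for every element $\xi$, so $\pi_y\phi(c_i)=y(i)$.

Thus for $Z\subseteq Y$, the element $\pi_y\phi(f_Z(\bar c))=f_Z(y)$ is nonzero exactly when $y\in Z$. The $2^{|Y|}$ elements $f_Z(\bar c)$ of $\mathbf C$ are therefore distinct. ∎

For groupoids, the free algebra on a minimum number of generators can be almost as large and admit no reduction at all.

**Proposition 3.2.** *For all large $N$, there is an $N$-element groupoid $\mathbf G$ whose only admissibility algebra is $\mathbf F_{\mathbf G}(N-2)$, and this algebra has $2^{(1-o(1))N^{N-2}}$ elements.*

*Proof.* Let $G=H\cup\{\bot,\top\}$ with $|H|=N-2$. Take a product with values in $\{\bot,\top\}$ that restricts to the Sheffer stroke on $\{\bot,\top\}$. The constants $\bot,\top$ are then term-definable. View each $x\in G^H$ as a self-map of $G$ fixing $\bot$ and $\top$. Call $x$ *recognizable* if it is determined by the table $(x(a)\cdot x(b))_{a,b\in G}$. For any set $Z$ of recognizable tuples, a Boolean combination of these products gives a term $t_Z$ with value $\top$ on $Z$ and $\bot$ elsewhere.

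Suppose that $\mathrm{id}$ is recognizable, and apply Lemma 2.2 to $t_{\{\mathrm{id}\}}\approx t_\emptyset$. Only variables can take values in $H$, so the elements $\phi(c_i)$ are distinct free generators, and $|C|\ge|F_{\mathbf G}(N-2)|$. Since $H$ generates $\mathbf G$, Theorem 2.1 shows that $\mathbf F_{\mathbf G}(N-2)$ is the only admissibility algebra. It has at most $2^{N^{N-2}}+N-2$ elements. It remains to make $\mathrm{id}$ and almost all other tuples recognizable.

Choose the unspecified products independently and uniformly. Let $x$ have image $R$ with $|R|\ge N/2$, as $\mathrm{id}$ and almost all tuples do. If $x$ is not recognizable, then some map $\psi\colon R\to G$ other than the inclusion satisfies $\psi(a)\cdot\psi(b)=a\cdot b$ on $R$. If $\psi$ moves $m$ points, then at least $m(N/2-2)$ random entries of the table must each equal another specified entry. This has probability at most $2^{-m(N-4)/4}$. So $x$ is unrecognizable with probability at most $\sum_{m\ge1}N^{2m}2^{-m(N-4)/4}=o(1)$. Markov's inequality completes the proof. ∎

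**Example 3.3.** Take $N=3$, $H=\{d\}$, and $d\cdot\bot=\bot$. All three tuples are recognizable, so the admissibility algebra has $2^3+1=9$ elements. This is the maximum found by computer for $3$-element groupoids in [14].

## 4. Dense Sets of Maps

The construction in Theorem 3.1 uses maps whose ranges cannot be recovered after composition with other maps of the family. We show here that, in any family, such maps form at most about a fraction $n^{-1/2}$ of all maps.

Throughout, $n$ is large and $\ell=\ln n$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$, uniformly in the other data. The *density* of a subset is its relative size; for sets of maps, the ambient set is $A^D$ unless stated otherwise. *Averaging* refers to the fact that a $[0,1]$-valued function with mean at least $\theta$ is at least $\theta-\eta$ with probability at least $\eta$.

Call $y\in A^D$ *typical* if:

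- its rank is within $\ell\sqrt n$ of $(1-1/e)n$;
- all its fibres have at most $\ell$ elements;
- at least $n/20$ elements of $D$ have exactly one preimage, and at least $n/20$ have three or more.

The atypical maps have negligible density, by the bounded differences inequality [13] and a union bound for the fibres. We also use two published facts.

**(F1)** The maps of any given rank have density $O(n^{-1/2})$. This follows from Englund's bound [6]: the number of occupied cells, for $n$ balls thrown into $n+1$ cells, has variance $\Theta(n)$ and is within Kolmogorov distance $O(n^{-1/2})$ of the corresponding normal distribution.

**(F2)** For $u\le m/2$, the real functions on the $u$-subsets of an $m$-set form an orthogonal sum $S_0\oplus\dots\oplus S_u$ of non-isomorphic irreducible $\mathrm{Sym}(m)$-modules. Here $S_0$ consists of the constants and $\dim S_i=\binom mi-\binom m{i-1}$ (see [5]). If also $u\ge m/4$, then $\|f\|_q\le q^{c_0i}\|f\|_2$ for $f\in S_i$ and $q\ge2$, where $c_0$ is absolute and norms refer to the uniform probability measure. This is the hypercontractive form of the inequality of Lee and Yau [10]; see also [7].

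Our first lemma combines (F2) with the dimension argument familiar from quasirandom groups [8].

**Lemma 4.1.** *There is a constant $\gamma\ge4$ with the following property. Let $m\le n$, let $G\subseteq\mathrm{Sym}(m)$ have density at least $\delta$, and suppose that $\delta\min(u,m-u)\ge\ell^\gamma$. Then for all but a fraction $\exp(-\ell^5)$ of the pairs $(U,V)$ of $u$-sets, some $\tau\in G$ satisfies $\tau U=V$.*

*Proof.* Put $q=\lceil\ell^6\rceil$. We first treat the case where $m/4\le u\le m/2$, the density is exactly $\delta$, and $\delta m\ge\ell^\gamma$. The density of $G$ in $\{\tau:\tau U=V\}$ is $\delta h(U,V)$, where
$$h(U,V)=\binom mu\Pr_{\tau\in G}(\tau U=V).$$
The operator that averages over $G$ preserves each $S_i$. Hence $h=1+\sum_{i\ge1}h_i$ with $h_i\in S_i\otimes S_i$, and $\|h_i\|_2$ is the Hilbert–Schmidt norm of this operator on $S_i$. Plancherel's formula gives
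$$\sum_{i\ge1}\dim S_i\,\|h_i\|_2^2\le1/\delta .$$

For $1\le i\le q$ we have $\dim S_i\ge\frac12(m/q)^i$. Applying (F2) in each variable, with Minkowski's inequality, gives
$$\|h_i\|_q\le\Big(q^{2c_0}\sqrt{2q/(\delta m)}\Big)^i.$$
For a large enough constant $\gamma$, these norms sum to at most $\ell^{-3}$. For $i>q$ we have $\dim S_i\ge2^q/m$, so $\|\sum_{i>q}h_i\|_2^2\le n^22^{-q}$. By Markov's inequality, $h\ge1-\ell^{-2}$ except on a fraction
$$(2/\ell)^q+4\ell^4n^22^{-q}\le2^{-q/2}$$
of the pairs.

In general, taking complements, we may assume that $u\le m/2$. Choose $m=m_0>\dots>m_j=u$ with all ratios $m_{i+1}/m_i$ in $[1/4,1/2]$; then $j\le2\ell$. Generate $U$ and $V$ through independent decreasing chains of random subsets $U_i,V_i$ of size $m_i$. At each step, keep the bijections that send $U_i$ to $V_i$, and restrict them to $U_i$. By the first case, except with probability $2\ell\,2^{-q/2}\le\exp(-\ell^5)$, their density stays above $(1-\ell^{-2})^{2\ell}\delta\ge\delta/2$ throughout. ∎

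Next we need an inequality of reverse hypercontractive type (cf. [15]). We prove it by Marton's coupling method [12].

**Lemma 4.2.** *Let $\lambda$ be a distribution on $U\times V$ with marginals $\mu,\nu$, where $|U|,|V|\le4$. Suppose that every pair has probability at least $n^{-2}$, and that the pairs of probability at least $1/50$ form a connected bipartite graph on $U\sqcup V$. Then for all $m$, $\mathcal A\subseteq U^m$, and $\mathcal B\subseteq V^m$,*
$$\lambda^m(\mathcal A\times\mathcal B)\ge\big(\mu^m(\mathcal A)\,\nu^m(\mathcal B)\big)^{O(\ell)}.$$

*Proof.* Write $\mathrm{KL}$ for relative entropy. We first show that any distributions $\mu',\nu'$ have a coupling $\lambda'$ with
$$\mathrm{KL}(\lambda'\|\lambda)\le O(\ell)\big(\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\nu'\|\nu)\big).$$
Let $\varepsilon=\|\mu'-\mu\|_1+\|\nu'-\nu\|_1$. If $\varepsilon\le1/50$, correct the marginals by changing $\lambda$ along a spanning tree of the graph. Each entry changes by at most $\varepsilon$, so $\mathrm{KL}(\lambda'\|\lambda)\le\sum(\lambda'-\lambda)^2/\lambda=O(\varepsilon^2)$. If $\varepsilon>1/50$, any coupling has $\mathrm{KL}(\lambda'\|\lambda)\le2\ell=O(\ell\varepsilon^2)$. Pinsker's inequality now gives the assertion.

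Couple $\mu^m(\cdot\mid\mathcal A)$ and $\nu^m(\cdot\mid\mathcal B)$ one coordinate at a time, applying this to the law of each next coordinate given its own past. By the chain rule, the result has relative entropy at most $-O(\ell)\ln(\mu^m(\mathcal A)\nu^m(\mathcal B))$ with respect to $\lambda^m$. It is supported on $\mathcal A\times\mathcal B$, so its relative entropy is at least $-\ln\lambda^m(\mathcal A\times\mathcal B)$. ∎

Put $k_0=\lceil\ell^3\rceil$.

**Lemma 4.3.** *Let $y$ be typical of rank $r$, with $y(v)\ne0$. Let $G$ have density at least $\delta=n^{-3/4}$ among the permutations of $D$ fixing $v$. Then for all but a negligible fraction of the $(r-k_0)$-sets $T\subseteq D$ containing $v$, there is $\sigma\in G$ such that $y\sigma$ maps $T$ injectively into $D$.*

*Proof.* Let $\Omega=D\setminus\{v\}$ and $m=n-1$. Call the values of $y$ other than $0$ and $y(v)$ *proper*. Fix $c$, and let $\mathcal T$ be a family of $(r-1-k_0)$-subsets of $\Omega$ of density at least $n^{-c}$. It suffices to find $T\in\mathcal T$ and $\sigma\in G$ such that $y\sigma$ takes distinct proper values on $T$.

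Partition $\Omega$ into four sets. The set $I$ consists of the unique preimages of proper values. The sets $L$ and $M$ each contain one point from each of the other $f$ proper fibres. The set $O$ contains the rest. Each set has at least $n/20-1$ points, and $|I|+f=r-1$.

The *pattern* of $\sigma$ is the ordered partition $(I',L',M',O')$ of $\Omega$ into the $\sigma$-preimages of these sets. Let $\mathcal C$ consist of the patterns within which $G$ has density at least $\delta/2$. By averaging, $\mathcal C$ contains at least a fraction $\delta/2$ of the patterns.

*Choosing the pattern.* Put each point of $\Omega$ independently into $I',L',M',O'$ with probabilities proportional to $|I|,|L|,|M|,|O|$. Then put it into $T$ with probability $1-1/m$, $1/2$, $1/2$, or $1/m$, respectively. The size of $T$ is binomial with mean $r+O(1)$. So each of the events "the partition is in $\mathcal C$" and "$T\in\mathcal T$" has probability $n^{-O(1)}$. By Lemma 4.2, they occur together with probability at least $\exp(-O(\ell^2))$.

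The probability that $|I'\setminus T|+|O'\cap T|\ge k_0$ is at most $1/k_0!$, which is much smaller. We can therefore fix a pattern in $\mathcal C$ and a set $T_0\subseteq I'\cup O'$ with $|I'\setminus T_0|+|O'\cap T_0|<k_0$, such that a uniformly random $S\subseteq L'\cup M'$ satisfies
$$\Pr(T_0\cup S\in\mathcal T)\ge\exp(-O(\ell^2)).\tag{1}$$
Let $J=O'\cap T_0$ and $j=|J|$. Comparing sizes, $T_0\cup S\in\mathcal T$ implies $|S|\le f-j$.

*Dealing with $J$.* For all but a fraction $O(j^2\ell/n)=o(\delta)$ of the choices of $\sigma$ on $I'\cup O'$, the values of $y\sigma$ on $J$ are distinct and proper. By averaging, fix such a choice for which at least a fraction $\delta/4$ of the completions lie in $G$.

Exactly $2j$ points of $L\cup M$ have their $y$-values in $y\sigma(J)$. Order them. A *placement* of length $i$ specifies the $\sigma$-preimages of the first $i$ of these points. Call it *good* if at least a fraction $\delta/4-i\delta/(16k_0)$ of its completions lie in $G$. The empty placement is good. By averaging, each good placement of length less than $2j$ has at least $\delta(f-j)/(16k_0)\ge n^{1/5}$ good one-point extensions. There are at most $N^{2k_0}$ placements. Hence, except with probability $N^{2k_0}2^{-n^{1/5}}$, the set $S$ avoids all points of some good placement of length $2j$.

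*Dealing with $S$.* Given a good placement of length $2j$, let $L''\subseteq L'$ and $M''\subseteq M'$ be the two sets of $f-j$ unused points. Each completion $\sigma$ induces a bijection $\beta\colon L''\to M''$ matching the points with equal values under $y\sigma$. The bijections induced by $G$ have density at least $\delta/8$.

The sets $U=S\cap L''$ and $V=M''\setminus S$ are independent and uniform. Apply Lemma 4.1 to $U$ and a random $|U|$-subset of $V$, discarding the exponentially unlikely event $|U|/(f-j)\notin[1/4,3/4]$. It follows that, except with probability $2\exp(-\ell^5)$, if $|U|\le|V|$ then some induced $\beta$ has $\beta U\subseteq V$.

Summed over the $\exp(O(\ell^4))$ placements, all these exceptional probabilities are smaller than (1). So there is a non-exceptional $S$ with $T_0\cup S\in\mathcal T$. It avoids a good placement of length $2j$, and $|S|\le f-j$ gives $|U|\le|V|$. Any completion $\sigma\in G$ with $\beta U\subseteq V$ makes $y\sigma$ take distinct proper values on $T_0\cup S$. ∎

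**Lemma 4.4.** *Let $v\in D$ and $v'\in R^+\subseteq D$. Among the maps with range $R^+$ that send $v$ to $v'$, let $F$ be a set of typical maps of density at least $\delta\ge n^{-2/3}$. Suppose that $2\ell^\gamma/\delta\le|R^+|-s\le n/4$. Then for all but a negligible fraction of the pairs $(T,R)$ of $s$-sets with $v\in T\subseteq D$ and $v'\in R\subseteq R^+$, some $y\in F$ satisfies $y(T)=R$.*

*Proof.* Put $r=|R^+|$. Let $\sigma$ range over the permutations of $D$ fixing $v$, and $\tau$ over those of $R^+\cup\{0\}$ fixing $v'$ and $0$. In some orbit $\{\tau y_0\sigma\}$, the set $F$ has density at least $\delta$. Let $G$ consist of those $\sigma$ for which $\tau y_0\sigma\in F$ for at least a fraction $\delta/2$ of the $\tau$. Then $G$ has density at least $\delta/2$.

Suppose that a fraction $n^{-c}$ of the pairs fail the conclusion. Choose $T$ by first choosing an $(r-k_0)$-set $T^+$ containing $v$. For at least a fraction $n^{-c}/2$ of the sets $T^+$, at least a fraction $n^{-c}/2$ of the pairs with $T\subseteq T^+$ fail. By Lemma 4.3, one of these sets $T^+$ is mapped injectively into $R^+$ by some $y=y_0\sigma$ with $\sigma\in G$.

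The sets $y(T)$ with $v\in T\subseteq T^+$ form at least a fraction $n^{-k_0}$ of the $s$-subsets of $R^+$ containing $v'$. Hence a fraction $\exp(-O(\ell^4))$ of the pairs of $(s-1)$-subsets of $R^+\setminus\{v'\}$ are matched by no $\tau$ with $\tau y\in F$. This contradicts Lemma 4.1. ∎

We can now state the result needed for the upper bound. A *marked family* is a set $X\subseteq A^D$, together with a set of marked points of $D$ for each $y\in X$, such that:

**(M1)** for each $y\in X$, every element of $\operatorname{ran}y$ has a marked preimage;

**(M2)** each $v\in D$ is unmarked for at most $9N^{n-1}$ members of $X$.

Its *digraph* has as vertices the pairs $(T,v)$ with $v\in T\subseteq D$. There is an edge $(T,v)\to(R,v')$ if some $y\in X$ maps $T$ bijectively onto $R$, sends $v$ to $v'$, and has $v$ marked. A strongly connected component is *large* if it has at least $n^3$ vertices, and *small* otherwise. A set $R\subseteq D$ is *recurrent* if every vertex $(R,w)$ lies in a large component. We write $\mathrm{Map}(R)$ for the set of all maps with range $R$.

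**Theorem 4.5.** *In any marked family, the maps whose range is not recurrent have density $O(\ell^{\gamma+3}n^{-1/2})$ in $A^D$.*

*Proof.* Let $Y$ consist of the typical members of the family with non-recurrent range. Suppose for a contradiction that $Y$ has density at least $\ell^{\gamma+3}n^{-1/2}$.

*Step 1: nested ranges.* Let $\delta(R)$ be the density of $Y$ in $\mathrm{Map}(R)$. Discard the ranges with $\delta(R)<n^{-1/2}$ and split the others dyadically. We obtain $\delta\ge n^{-1/2}$ such that the set $Y'$ of members of $Y$ with range in
$$\mathcal R=\{R:\delta\le\delta(R)<2\delta\}$$
has density at least $\ell^{\gamma+2}n^{-1/2}$.

Put $k=\lceil\ell^{\gamma+1}/\delta\rceil$. By (F1), each rank contributes $O(\delta n^{-1/2})$ to the density of $Y'$. So any $k$ consecutive ranks account for a fraction $o(1)$ of $Y'$. Choose $r_0$ such that the part $Y^-$ of rank at most $r_0$ and the part $Y^+$ of rank at least $r_0+k$ each contain at least a third of $Y'$.

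As in Lubell's proof of Sperner's theorem [11], take a random maximal chain $R_0\subset\dots\subset R_n$ of subsets of $D$. The density of $Y^-$ is at most $O(\delta n^{-1/2})\sum_{s\le r_0}\Pr(R_s\in\mathcal R)$, so this sum exceeds $k+1$. In any chain, all but the $k$ largest indices $s\le r_0$ with $R_s\in\mathcal R$ have another such index at distance at least $k$ above them. Hence there are $s\le r_0$ and $r\ge s+k$ with $\Pr(R_s,R_r\in\mathcal R)\ge n^{-2}$. No member of $\mathcal R$ is recurrent, so for some $w\in D$,
$$\Pr\big(R_r\in\mathcal R,\ w\in R_s,\ (R_s,w)\text{ lies in a small component}\big)\ge n^{-3}.\tag{2}$$

*Step 2: a relation on $D$.* Call a triple $(R^+,v,v')$ *heavy* if $v'\in R^+\in\mathcal R$, $|R^+|\ge s+k$, and at least $\delta|\mathrm{Map}(R^+)|/(200n)$ members of $Y$ with range $R^+$ have $v$ marked and send it to $v'$. By symmetry, at most $|\mathrm{Map}(R^+)|/|R^+|$ maps with range $R^+$ send $v$ to $v'$. So Lemma 4.4 applies to each heavy triple, with density $\delta/400$.

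Say that a vertex $(R,v')$ with $|R|=s$ is *fed by $v$* if it receives an edge from $(T,v)$ for all but at most $n^{-6}\binom ns$ of the $s$-sets $T$ containing $v$. Lemma 4.4 and Markov's inequality give:

(∗) If $(R^+,v,v')$ is heavy, then $(R,v')$ is fed by $v$ for all but a negligible fraction of the $s$-sets $R$ with $v'\in R\subseteq R^+$.

Write $v\leadsto v'$ if at least $n^{-5}\binom ns$ vertices $(R,v')$ are fed by $v$. If $v\not\leadsto v'$, then by (∗), less than a fraction $n^{-3}$ of the sets $R^+$ of each size make $(R^+,v,v')$ heavy. Counting heavy and non-heavy ranges separately, a uniformly random $y\in Y^+$ then satisfies
$$\Pr(v\text{ is marked and }y(v)=v')\le n^{-5/2}+\frac1{200n}\le\frac1{100n}.\tag{3}$$

*Step 3: almost every point is reachable from $w$.* Let $Q$ consist of $w$ and the points reachable from it under $\leadsto$, and let $P=D\setminus Q$.

For $v\in Q$, (3) and (M2) show that $y(v)\notin Q$ for at most a fraction $1/100+o(1)$ of $Y^+$. So at least half of $Y^+$ sends at least $0.95|Q|$ points of $Q$ into $Q$. The maps with this property thus have density greater than $n^{-1/2}$. If $|Q|\le n^{1/4}$, their density is at most $2^{|Q|}(|Q|/N)^{0.95|Q|}<n^{-1/2}$. If $n^{1/4}<|Q|\le0.9n$, it is negligible by Hoeffding's inequality. Therefore $|P|<n/10$.

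By (3) again, for at least half of the maps $y\in Y^+$, at most $|P|/50$ points of $P$ have a marked preimage in $Q$. By (M1), these maps satisfy
$$|P\cap\operatorname{ran}y|\le|P|/50+|\{v\in P:y(v)\in P\}|.$$
For uniform $y\in A^D$, the left side has mean at least $0.6|P|$, the last term has mean at most $0.1|P|$, and both have variance at most $|P|$. If $P\ne\emptyset$, the inequality therefore holds on a set of density $O(1/|P|)$. Comparing with the density of $Y^+$ gives $|P|=o(\sqrt n)$.

*Step 4: a large component.* Let $w\in R^+\in\mathcal R$ with $|R^+|=r$. By (M1), at least $\delta|\mathrm{Map}(R^+)|$ members of $Y$ with range $R^+$ send a marked point to $w$. The points $v$ with $(R^+,v,w)$ not heavy account for at most $\delta|\mathrm{Map}(R^+)|/200$ of these maps. Each other point accounts for at most $|\mathrm{Map}(R^+)|/r$. So $(R^+,v,w)$ is heavy for at least $\delta r/2\ge\sqrt n/4$ points $v$, and by Step 3 one of them lies in $Q$.

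By (2), the pigeonhole principle, and (∗), there are $v\in Q$ and a set $\mathcal B$ of at least $n^{-5}\binom ns$ vertices $(R,w)$ that are fed by $v$ and lie in small components.

Take a path $w=v_0\leadsto\dots\leadsto v_j=v$. Since $n^{-5}>n^{-6}$, a vertex fed by $v_i$, where $i\ge1$, has an in-neighbour fed by $v_{i-1}$. Thus every member of $\mathcal B$ is reachable from a vertex fed by $w$, and hence from at least half of $\mathcal B$. Choose a member of $\mathcal B$ that is minimal in $\mathcal B$ under reachability. Its component contains at least $|\mathcal B|/2>n^3$ vertices, a contradiction. ∎

## 5. Minimal Preimages

Let $\mathbf A$ be any algebra on $A$. A *minimal preimage* of $\mathbf A$ is a finite algebra $\mathbf B\in\mathbb{ISP}(\mathbf A)$ with a surjective homomorphism $\pi\colon\mathbf B\to\mathbf A$ that maps no proper subalgebra onto $\mathbf A$. This is the analogue of a Frattini cover of a group. Descending through subalgebras of $\mathbf F_{\mathbf A}(N)$, as in [14], always produces one. By Theorem 2.1, it suffices to bound $|B|$.

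Fix a minimal preimage, call $\pi(b)$ the *colour* of $b$, and choose an element $g_a$ of each colour $a$. For a homomorphism $h\colon\mathbf B\to\mathbf A$, put
$$\rho_h=\{(\pi(b),h(b)):b\in B\},\qquad\rho_h(i)=\{c:(i,c)\in\rho_h\}.$$
The relation $\rho_h$ is a subuniverse of $\mathbf A^2$. Call $i$ *rigid* for $h$ if $\rho_h(i)=\{h(g_i)\}$.

**Lemma 5.1.** *Let $S$ generate $\mathbf A$, and let $h\colon\mathbf B\to\mathbf A$ be a homomorphism.*

*(a) Any choice of one element of each colour in $S$ generates $\mathbf B$.*

*(b) If $c_i\in\rho_h(i)$ for each $i\in S$, then the pairs $(i,c_i)$ generate $\rho_h$.*

*(c) If $c\in h(B)$ and $A\setminus\{c\}$ is a subuniverse, then $c=h(g_i)$ for some rigid $i\in S$.*

*Proof.* Part (a) follows from minimality, and (b) from (a). If (c) failed, we could choose all $c_i\ne c$ in (b), giving $\rho_h\subseteq A\times(A\setminus\{c\})$. ∎

Let $E$ be the set of $c\in A$ such that $A\setminus\{c\}$ generates $\mathbf A$. For $c\notin E$, the set $A\setminus\{c\}$ is a subuniverse.

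**Lemma 5.2.** *If $E=\emptyset$ and $N$ is large, then $|B|\le N^{N^{N-2}}$.*

*Proof.* Every nonempty subset of $A$ is a subuniverse. Write $b\in B$ as $t((g_a)_{a\in A})$. Given $h\colon\mathbf B\to\mathbf A$, put $y(a)=h(g_a)$. By Lemma 5.1(c), there is an idempotent map $x\colon A\to A$ with $y\circ x=y$ whose image consists of rigid points. All pairs $(x(a),y(a))$ lie in $\rho_h$, and hence so does $(t(x),t(y))$. Since $t(x)\in x(A)$ is rigid, $h(b)=t(y)=y(t(x))$.

Homomorphisms to $\mathbf A$ separate the points of $\mathbf B$, so $b$ is determined by the values of $t$ at idempotent maps. The number of these maps is
$$\sum_k\binom Nk k^{N-k}\le2^N\max\big((N/4)^N,N^{3N/4}\big)\le N^{N-2}.\qquad∎$$

Assume from now on that $0\in E$, so that $D$ generates $\mathbf A$. Let $X$ be the set of $y\in A^D$ for which there is a homomorphism $\hat y\colon\mathbf B\to\mathbf A$ with $\hat y(g_i)=y(i)$ for all $i\in D$. We write $\rho_y$ for $\rho_{\hat y}$. For each $b\in B$, fix a term $t_b$ with $b=t_b(g_1,\dots,g_n)$. Then $\hat y(b)=t_b(y)$, and $b$ is determined by the restriction of $t_b$ to $X$. In particular $|B|\le N^{|X|}$, so for the next three lemmas we assume that $N$ is large and
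$$|X|\ge\ell N^{n-1/2}.\tag{4}$$

Let $\Lambda$ be the set of maps in $A^D$ whose rank lies outside $[0.55n,0.7n]$. Its density is negligible.

**Lemma 5.3.** *If $n$-ary terms $t,t'$ agree on $\Lambda$ and $t(x)\ne t'(x)$ for some $x\in A^D$, then $E\subseteq\{t(x),t'(x)\}$.*

*Proof.* The rank of $x$ is at most $0.7n$. Let $b,b'$ be the values of $t,t'$ at $(g_{x(1)},\dots,g_{x(n)})$. Their colours are $t(x)$ and $t'(x)$. For $y\in X$, we have $\hat y(b)=t(z)$ and $\hat y(b')=t'(z)$, where $z(i)=\hat y(g_{x(i)})$.

The rank of $z$ is at most $|y(\operatorname{ran}x)|+1$. For uniform $y\in A^D$, this bound has mean at most $(1-e^{-0.7}+o(1))n<0.51n$. By the bounded differences inequality, $z\in\Lambda$ for all $y\in X$ outside a set of negligible density. So by (4), more than $N^{n-1}$ homomorphisms $\mathbf B\to\mathbf A$ identify $b$ and $b'$.

If some $c\in E$ differed from both colours, then Lemma 5.1(a), with $S=A\setminus\{c\}$, would put $b$ and $b'$ in an $n$-element generating set of $\mathbf B$. At most $N^{n-1}$ homomorphisms could then identify them. ∎

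Since $0\in E$, it follows that *an element $b$ is determined by the restriction of $t_b$ to $\Lambda$ and the set of zeros of $t_b$ in $X$.* To control the zeros, we show that rigidity satisfies (M2).

Say that a $2$-subset of $D$ *splits* if two of its images under unary polynomials of $\mathbf A$ are disjoint $2$-subsets of $D$.

**Lemma 5.4.** *No $2$-subset of $D$ splits.*

*Proof.* Suppose that $f,f'$ witness that $\{a,a'\}$ splits. Lift them to polynomials $\tilde f,\tilde f'$ of $\mathbf B$ by replacing each parameter $c$ with $g_c$. The elements
$$b_1=\tilde f(g_a),\quad b_2=\tilde f(g_{a'}),\quad b_3=\tilde f'(g_a),\quad b_4=\tilde f'(g_{a'})$$
have distinct colours in $D$, so they belong to an $n$-element generating set of $\mathbf B$. If $y\in X$ and $y(a)=y(a')$, then $\hat y(b_1)=\hat y(b_2)$ and $\hat y(b_3)=\hat y(b_4)$. Hence at most $N^{n-2}$ members of $X$ identify the two points of any given splitting pair.

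For all but $12N^{n-1}$ maps $y\in X$, the four values $\hat y(b_i)$ are distinct and nonzero, and $y(a),y(a')$ are nonzero. Applying $\hat y$ to the parameters of $\tilde f,\tilde f'$ then shows that $\{y(a),y(a')\}$ splits. Each pair arises from at most $2N^{n-2}$ maps. So by (4), we can choose a set $\Pi$ of $\lceil N^{3/2}\rceil$ splitting pairs.

For uniform $y\in A^D$, the events that $y$ identifies the two points of a pair in $\Pi$ are pairwise independent, each with probability $1/N$. By Chebyshev's inequality, the probability that none occurs is at most $N/|\Pi|$. Therefore
$$|X|\le N^{n+1}/|\Pi|+|\Pi|N^{n-2}\le3N^{n-1/2},$$
contradicting (4). ∎

**Lemma 5.5.** *Each $v\in D$ is non-rigid for at most $9N^{n-1}$ members of $X$.*

*Proof.* Fix all coordinates other than $v$. Let $y_a$, for $a\in V$, be the members of $X$ with these coordinates, indexed so that $y_a(v)=a$. Put $W_a=\rho_{y_a}(v)$, so $a\in W_a$. It suffices to show that $|W_a|\ge2$ for at most nine $a$.

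If $b$ has colour $v$, then $a\mapsto t_b(y_a)$ is the restriction to $V$ of a unary polynomial, and it is injective by Lemma 5.1(a). Moreover, by Lemma 5.1(b), any two sets $W_a$ are equal or disjoint. Order each of these sets cyclically, and let $a^+$ be the successor of $a$. The map $a\mapsto a^+$ is injective, and for each $a\in V$ there is a polynomial $f_a$, injective on $V$, with $f_a(a)=a^+$.

If ten elements satisfy $a^+\ne a$, then eight of them also satisfy $a\ne0$ and $a^+\ne0$. Say that $a$ *excludes* $a'$ if $a'=a^+$ or $f_a(a')\in\{0,a\}$. Each element excludes at most three others, and $8\cdot3<\binom82$. So two of the eight, $a$ and $a'$, do not exclude each other.

Both $\{a,a'\}$ and $\{a^+,f_a(a')\}$ are polynomial images of $\{a,a'\}$ and $2$-subsets of $D$. They intersect by Lemma 5.4, which forces $f_a(a')=a'$. Similarly $f_{a'}(a)=a$. But now the images $\{a^+,a'\}$ and $\{a,a'^+\}$ are disjoint, contradicting Lemma 5.4. ∎

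**Theorem 5.6.** *There is a constant $C$ such that, for all sufficiently large $N$, every minimal preimage $\mathbf B$ of an $N$-element algebra satisfies*
$$\log_2|B|\le N^{N-3/2}(\ln N)^C.$$
*Consequently, $\log_2\alpha(N)\le N^{N-3/2}(\ln N)^C$.*

*Proof.* Note that $n-1/2=N-3/2$. By Lemma 5.2 and the bound $|B|\le N^{|X|}$, we may assume that $0\in E$ and that (4) holds.

Suppose first that the colour of $b$ lies in $A\setminus\{c\}$ for some $c\in E$. Then $b$ belongs to an $n$-element generating set of $\mathbf B$, so $t_b$ has at most $N^{n-1}$ zeros in $X$. By Lemma 5.3, there are at most
$$N^{|\Lambda|}(eN)^{N^{n-1}}=\exp\big(O(\ell N^{N-2})\big)$$
such elements. It remains to count the elements of colour $0$ when $E=\{0\}$.

In this case, every subset of $A$ containing $0$ is a subuniverse. So $t(x)\in\operatorname{ran}x\cup\{0\}$ for every term $t$ and map $x$. Let
$$X_0=\{y\in X:(0,0)\in\rho_y\},$$
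and mark the rigid points of each $y\in X_0$. By Lemmas 5.1(c) and 5.5, this is a marked family. If $b$ has colour $0$, then all zeros of $t_b$ in $X$ lie in $X_0$.

Choose one vertex $(T,v)$ in each large component of the digraph of $X_0$, and call the sets $T$ so obtained *hubs*. There are at most $n^{-2}\binom ns$ hubs of size $s$. Hence the maps whose range is a hub have density at most $n^{-2}$. We claim that the values of a term $t$ at these maps determine its values at all maps with recurrent range.

Put $Z_t(T,v)=\{x\in\mathrm{Map}(T):t(x)=v\}$. Let $y\in X_0$ witness an edge $(T,v)\to(R,v')$, and extend it by $y(0)=0$. Then $x\mapsto y\circ x$ is a bijection from $\mathrm{Map}(T)$ to $\mathrm{Map}(R)$. All pairs $(x(i),y(x(i)))$ lie in $\rho_y$, and hence so does $(t(x),t(y\circ x))$. Since $v$ is rigid, the bijection maps $Z_t(T,v)$ into $Z_t(R,v')$.

Within a strongly connected component, these sets therefore all have the same size, and each edge maps one *onto* the next. The bijections do not depend on $t$. So the set at the chosen vertex determines the sets throughout the component. For recurrent $R$, this determines $Z_t(R,w)$ for all $w\in R$, and $t$ is $0$ on the rest of $\mathrm{Map}(R)$. The claim follows.

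Let $\Delta$ consist of $\Lambda$, the maps whose range is a hub, and the members of $X_0$ with non-recurrent range. By Theorem 4.5,
$$|\Delta|=O(\ell^{\gamma+3}N^{n-1/2}).$$
Suppose that $b,b'$ have colour $0$ and that $t_b,t_{b'}$ agree on $\Delta$. By the claim, they agree on $X_0$, so they have the same zeros in $X$. Lemma 5.3 then gives $b=b'$. There are thus at most $N^{|\Delta|}$ elements of colour $0$, and the theorem follows with $C=\gamma+5$. ∎

## 6. Finite-Valued Logics

An $N$-valued logic is given by an $N$-element algebra $\mathbf A$ with a set of designated values. A rule is admissible if every substitution that turns its premises into theorems also turns its conclusion into a theorem. The reduction of [14, Section 6] carries the upper bound over to this setting.

**Corollary 6.1.** *For all sufficiently large $N$, the admissible rules of any $N$-valued logic are the valid rules of a logic with at most $2^{N^{N-3/2}(\ln N)^C}$ values.*

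*Proof.* Restrict a surjection $\pi\colon\mathbf F_{\mathbf A}(N)\to\mathbf A$ to a minimal preimage $\mathbf B$, and designate the elements of $\mathbf B$ represented by theorems. An assignment in $\mathbf B$ is given by a substitution, so admissible rules are valid in this logic.

Conversely, suppose that a rule is valid in $\mathbf B$ and that $\sigma$ turns its premises into theorems. Then the $\sigma$-instance of its conclusion is designated under every assignment in $\mathbf B$. Every assignment in $\mathbf A$ lifts along $\pi$, and $\pi$ preserves designated values. So this instance is a theorem. Theorem 5.6 bounds $|B|$. ∎

## 7. Concluding Remarks

Theorems 3.1 and 5.6 give $\log_2\alpha(N)=N^{N-3/2+o(1)}$. In the worst case, then, passing from Birkhoff's bound to admissibility algebras divides the logarithm of the size by $N^{3/2+o(1)}$. The lower bound concerns the algebras themselves, so it applies to the output of the test spaces method of [2] as well as to that of the algorithm of [14].

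We do not know whether the logarithmic factor in Theorem 5.6 can be removed. For groupoids, Proposition 3.2 and Theorem 5.6 place the logarithm of the worst-case size between $(1-o(1))N^{N-2}$ and $N^{N-3/2+o(1)}$, and we leave the exact exponent open. For finite-valued logics we have proved only the upper bound. The worst case for lattice-based algebras, which supply most of the examples in the literature, also remains to be determined.
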